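# Optimal rates for large sparse covariance matrices under persistent random scaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dendramis, Giraitis and Kapetanios estimate $\Sigma_t=H_t\operatorname{var}(x_t)H_t'$ from $p$-variate data $y_k=H_kx_k$. The process $x_k$ is geometrically mixing with more than four moments, and its covariance matrix has at most $n_p$ non-zero entries per row. The random scaling $H_k$ is sparse, has smoothness $1/2$ and tails of order $\exp(-cz^\alpha)$, and may depend on $(x_k)$. Their rate in spectral norm is $n_p(\log p)^{2/\alpha+1/2}t^{-1/4}$. We determine the minimax rate. Suppose that $\operatorname{var}(x_k)$ has smoothness $\beta\le1$ and absolute row sums of order at most $\rho\le n_p$, that the mean has smoothness $\beta/2$, and that the sparsity pattern of $H_k$ is non-random. Then a clipped and thresholded rolling covariance matrix attains
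$$(\log p)^{2/\alpha}\Big\{\sqrt{\rho n_p}\,\Big(\frac{\log p}{t}\Big)^{1/4}+n_p\Big(\frac{\log p}{t}\Big)^{\beta/(2\beta+1)}\Big\}$$
whenever $\log p\le t^{1-\varepsilon}$, also for heavy-tailed $x_k$. If $3\le n_p\le p^{1/2-\eta}$ and $H_k$ may have two entries per row and column, the bound is optimal, logarithms included, whenever it is below the trivial bound $\rho(\log p)^{2/\alpha}$. For non-degenerate diagonal scaling with $\beta\ge1/2$ and $(\log p)^{1+12/\alpha}\le t^{1-\varepsilon}$, the factor $\sqrt{\rho n_p}$ falls to $\rho$, which is optimal in the same sense.

## 1 Introduction

The covariances of a large economic or financial panel move for two reasons. Volatilities wander much as random walks do, and the dependence between the underlying shocks also drifts, often more slowly. A local estimator must follow both movements with a limited number of observations.

For a constant sparse covariance matrix, thresholding is rate optimal by Bickel and Levina (2008) and Cai and Zhou (2012). Local versions have been studied by Chen, Xu and Wu (2013), Chen and Leng (2016) and Bu, Li, Linton and Wang (2023); Li (2024) gives a survey. The closest work to ours is Dendramis, Giraitis and Kapetanios (2017, published 2021), called DGK below. Building on Giraitis, Kapetanios and Yates (2014), they allow a persistent random scaling matrix. In the spectral norm bounds that we know from this literature, the sparsity index multiplies the whole entrywise error, including the smoothing bias.

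This paper improves the random scaling theorem of DGK (Theorem 3 in the 2017 version, whose numbering we use). Under their smoothness conditions we gain a factor $(\log p)^{1/4}$ and show that nothing more can be gained. We also replace their polynomial restriction on $p$ by $\log p\le t^{1-\varepsilon}$. When the shock covariance is smoother than the scaling and has bounded absolute row sums, the gain is polynomial: the cost of the scaling grows as $\sqrt{n_p}$ rather than $n_p$. The square root is unavoidable for general sparse scaling, but it disappears for non-degenerate diagonal scaling.

Two facts drive the upper bounds. First, the bias caused by the scaling is a product of matrices with small norms, so it need not be summed entry by entry. Second, the sampling error still decreases at the usual rate in windows much longer than $\sqrt t$, however the scaling depends on the shocks. The exponential inequality of DGK deteriorates beyond that length, and we prove one that does not.

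Several tools are borrowed. Clipping is an established remedy for heavy tails; see Fan, Wang and Zhu (2021) and, for time series, Xu, Guerrier, Li and Ke (2026). Our inequality combines the Bernstein bound of Merlevède, Peligrad and Rio (2009) with a dyadic decomposition in the spirit of Young (1936) and level-dependent truncation as in Ossiander (1987). The lower bounds use the mixture method of Cai and Zhou (2012).

## 2 Thresholding Estimation

We observe
$$y_k=H_kx_k\in\mathbb R^p,\qquad k=1,\dots,T,\quad p\ge3,$$
where $H_k=[h_{ij,k}]$ is a random $p\times p$ matrix. Put $\mu_k=Ex_k$ and $S_k=\operatorname{var}(x_k)=[s_{ij,k}]$. The target is $\Sigma_t=H_tS_tH_t'=[\sigma_{ij,t}]$.

For a matrix $A$, let $\|A\|$ be the spectral norm, $\|A\|_1$ the largest absolute row sum and $|A|_\infty$ the largest absolute entry. Write $\Delta_{kl}=|k-l|/\min(k,l)$.

Fix $\theta>4$, $K\ge\theta$, $0<\phi<1$, $0<\alpha\le\infty$, $\beta\in(0,1]\cup\{\infty\}$ and an integer $n_H\ge1$. The positive constants $C,c,t_0,p_0$ and $\kappa_0\ge1$ depend only on these parameters, and on the fixed numbers $\varepsilon,\eta>0$ where those appear.

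**Assumption X.**

(i) $(x_k)$ is strongly mixing, with coefficient at most $K\phi^j$ at lag $j$, and $E|x_{ik}|^\theta\le K^\theta$.

(ii) If $\beta\le1$, then $|s_{ij,k}-s_{ij,l}|\le K\Delta_{kl}^\beta$ and $|\mu_{ik}-\mu_{il}|\le K\Delta_{kl}^{\beta/2}$. The value $\beta=\infty$ means that $\mu_k=0$ and $S_k$ is constant.

(iii) $S_k$ has at most $n_p$ non-zero entries per row, and $\|S_k\|_1\le K^2\rho$, where $1\le\rho\le n_p$.

**Assumption H.**

(i) $H_k$ vanishes outside a non-random set $E_k$ with at most $n_H$ positions in each row and each column.

(ii) Each variable $\zeta=h_{ij,k}$ or $\zeta=(h_{ij,k}-h_{ij,l})/\Delta_{kl}^{1/2}$, $k\ne l$, satisfies $P(|\zeta|>z)\le K\exp\{-(z/K)^\alpha\}$ for $z>0$. For $\alpha=\infty$ this means $|\zeta|\le K$.

Nothing is assumed about the dependence between $(H_k)$ and $(x_k)$. We call the pattern *fixed* if $E_k$ does not vary with $k$.

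Since $|s_{ij,k}|\le K^2$, the choice $\rho=n_p$ is always available. The setting of DGK's Theorem 3 is the case $\beta=1/2$, $\rho=n_p$, and either of their tail conditions gives X(i) for some $\theta>4$. Condition H(i) spells out their sparsity requirement on the scaling. Their proof treats the non-zero positions as given, and without the column bound $\Sigma_t$ need not be sparse. Their best bound is
$$O_P\big(n_p(\log p)^{2/\alpha+1/2}t^{-1/4}\big).\tag{1}$$
It requires $p$ to be polynomial in $t$, and $p=o(t^{(\theta-4)/16})$ when the tail index is $\theta$.

**Estimation under sparse scaling.** Choose a confidence parameter $u\ge\log p$. The leading case is $u=\log p$. For an integer bandwidth $n$, let $W=\{t-n+1,\dots,t\}$ and let $\langle\cdot\rangle$ denote the average over $k\in W$. Define
$$w_{ik}=\operatorname{sign}(y_{ik})\min(|y_{ik}|,m_iD_n),\qquad D_n=\frac{(n/u)^{1/4}}{\log t},$$
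$$\hat\Sigma_t(n)=[\hat\sigma_{ij}(n)]=\langle w_kw_k'\rangle-\langle w_k\rangle\langle w_k\rangle'.\tag{2}$$
Unless stated otherwise, $m_i=u^{1/\alpha}$. The operator $T_\lambda$ sets to zero all entries of modulus at most $\lambda$. We use
$$\lambda_n=\kappa u^{2/\alpha}e_n,\qquad e_n=\sqrt{u/n}+(n/t)^\beta,$$
with $(n/t)^\infty=0$. A bandwidth is *admissible* if
$$u\log^\nu t\le n\le t/\log^\nu t,\qquad \nu=4+\frac2\alpha+\frac8{\theta-4}.\tag{3}$$
Finally, set
$$a_t=(u/t)^{1/4},\quad b_t=(u/t)^{\beta/(2\beta+1)},\quad n_0=\lfloor\sqrt{tu}\rfloor,\quad n_1=\lfloor t(u/t)^{1/(2\beta+1)}\rfloor,$$
with $b_t=0$ and $n_1=\infty$ when $\beta=\infty$.

**Theorem 1** *Let Assumptions X and H hold, and let $\kappa\ge\kappa_0$ and $t_0\le t\le T$.*

*(i) For every admissible $n$, with probability at least $1-Ce^{-u}$,*
$$\|T_{\lambda_n}(\hat\Sigma_t(n))-\Sigma_t\|\le C\big(n_p\lambda_n+\rho u^{2/\alpha}\sqrt{n/t}\big).\tag{4}$$

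*(ii) Suppose that $\beta\le1$ and $u\le t^{1-\varepsilon}$, or that $\beta=\infty$ and $(n_p/\rho)^2u\le t^{1-\varepsilon}$. Then $n_{opt}=\min\{n_1,\lfloor(n_p/\rho)\sqrt{tu}\rfloor\}$ is admissible, and for this bandwidth the right side of (4) is at most*
$$C\kappa u^{2/\alpha}\big(\sqrt{\rho n_p}\,a_t+n_pb_t\big).\tag{5}$$

*(iii) If the pattern is fixed, (i) and (ii) remain true when $\|S_k\|_1$ is replaced by $\|S_k\|$ in X(iii).*

With $u=\log p$, $\beta=1/2$ and $\rho=n_p$, the bound (5) is of order $n_p(\log p)^{2/\alpha+1/4}t^{-1/4}$. For bounded $\rho$ and $p$ polynomial in $t$, the comparison with (1) is as follows, with logarithms omitted.

| Bound | Error | Consistent when |
|---|---|---|
| DGK, (1) | $n_pt^{-1/4}$ | $n_p\le t^{1/4-\varepsilon}$ |
| (5) with $\beta=1$ | $\sqrt{n_p}\,t^{-1/4}+n_pt^{-1/3}$ | $n_p\le t^{1/3-\varepsilon}$ |
| (5) with $\beta=\infty$ | $\sqrt{n_p}\,t^{-1/4}$ | $n_p\le t^{1/2-\varepsilon}$ |

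The estimator uses no observations after date $t$. With $u=\log(pT)$, the bounds hold simultaneously at all dates satisfying the conditions, with probability at least $1-C/p$. If the smallest eigenvalue of $\Sigma_t$ is at least $c_0$ and the error in (4) is at most $c_0/2$, then the inverse has error at most $2c_0^{-2}$ times that error, because $B^{-1}-A^{-1}=A^{-1}(A-B)B^{-1}$.

**Estimation with unknown sparsity.** For $\beta>1/2$, the bandwidth $n_{opt}$ involves $n_p/\rho$. This can be avoided by applying the interval intersection rule of Goldenshluger and Nemirovski (1997) to each entry. Let $\mathcal N=\{n_0,2n_0,4n_0,\dots\}\cap[1,n_1]$. For $n\in\mathcal N$ put
$$J_{ij}(n)=\bigcap_{n'\in\mathcal N,\ n'\le n}[\hat\sigma_{ij}(n')-\lambda_{n'},\ \hat\sigma_{ij}(n')+\lambda_{n'}].$$
The $(i,j)$ entry of $\hat\Sigma_t^A$ is the point closest to zero in the last non-empty set $J_{ij}(n)$.

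**Theorem 2** *Let Assumptions X and H hold with a fixed pattern and $1/2\le\beta\le1$. Let $u\le t^{1-\varepsilon}$, $\kappa\ge\kappa_0$ and $t_0\le t\le T$. With probability at least $1-Ce^{-u}\log t$,*
$$\|\hat\Sigma_t^A-\Sigma_t\|\le C\kappa u^{2/\alpha}\Big(a_t\max_i\sum_j|s_{ij,t}|^{1/2}+n_pb_t\Big).$$

By the Cauchy–Schwarz inequality, $\sum_j|s_{ij,t}|^{1/2}\le K\sqrt{\rho n_p}$. Thus (5) is attained without knowing $n_p$ or $\rho$. As in DGK, the tuning still uses the tail and smoothness exponents and a sufficiently large $\kappa$.

**Estimation under diagonal scaling.** When each series has its own volatility, variances and correlations can be handled separately, as in the parametric models of Bollerslev (1990) and Engle (2002). Following common practice in risk modelling, we use a shorter window for the variances.

Let $\tilde\sigma_{ii}(n)$ be the diagonal entries of (2), recomputed with $m_i=\hat\sigma_{ii}(n_0)^{1/2}$. Put $\hat q_i=\{\tilde\sigma_{ii}(n_0)/\tilde\sigma_{ii}(n_1)\}^{1/2}$, or $\hat q_i=1$ if the denominator vanishes. Define
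$$\hat\Sigma_t^D=\hat Q\,T_{\lambda_{n_1}}(\hat\Sigma_t(n_1))\,\hat Q,\qquad\hat Q=\operatorname{diag}(\hat q_i).$$

**Theorem 3** *Let Assumptions X and H hold with diagonal $H_k$ and $1/2\le\beta\le1$. Suppose that $|h_{ii,t}|\ge1/K$ almost surely and $s_{ii,t}\ge1/K$ for all $i$. Let $u^{1+12/\alpha}\le t^{1-\varepsilon}$, $\kappa\ge\kappa_0$ and $t_0\le t\le T$. With probability at least $1-Ce^{-u}$,*
$$\|\hat\Sigma_t^D-\Sigma_t\|\le C\kappa u^{2/\alpha}(\rho a_t+n_pb_t).$$

**Optimality.** The lower bounds apply to estimators that use the whole sample and know all parameters of the class.

**Theorem 4** *Let $p\ge p_0$, $u=\log p\le t\le T$, $3\le n_p\le p^{1/2-\eta}$ and $1\le\rho\le n_p$. Let $\hat\Sigma$ be any estimator based on $y_1,\dots,y_T$.*

*(i) If $n_H\ge2$, there is a model satisfying X and H, with a fixed pattern, in which*
$$P\Big(\|\hat\Sigma-\Sigma_t\|\ge cu^{2/\alpha}\min\{\rho,\ \sqrt{\rho n_p}\,a_t+n_pb_t\}\Big)\ge\frac17.$$

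*(ii) There is a model satisfying X and H, with diagonal $H_k$ and $h_{ii,t}\ge1$, in which*
$$P\Big(\|\hat\Sigma-\Sigma_t\|\ge cu^{2/\alpha}\min\{\rho,\ \rho a_t+n_pb_t\}\Big)\ge\frac17.$$

*In both cases the $x_k$ are independent Gaussian vectors with unit variances, independent of $(H_k)$, and $\sigma_{ii,t}\ge1$ for all $i$.*

The zero estimator has error $O_P(\rho u^{2/\alpha})$. Hence Theorems 1, 3 and 4 determine both minimax rates up to constants wherever their conditions hold together.

The two rates differ because an off-diagonal entry of $H_k$ can briefly expose a shock whose correlations could not be learned earlier. The construction that exploits this has singular $\Sigma_t$. We therefore make no optimality claim for the inverse, or for the subclass of well-conditioned non-diagonal scalings.

## 3 Exponential inequalities

In this section X(i) holds and $W$ consists of $n\ge3$ consecutive dates. Call $(\xi_k)_{k\in W}$ *regular* if each $\xi_k$ is a non-random measurable function of $x_k$ and $E|\xi_k|^{\theta/2}\le K^\theta$.

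**Lemma 1** *If $(\xi_k)$ is regular and $|\xi_k|\le B$, then for $z\ge1$,*
$$P\Big(\Big|\sum_{k\in W}(\xi_k-E\xi_k)\Big|>C(\sqrt{nz}+Bz\log^2n)\Big)\le2e^{-z}.$$

**Proof.** Theorem 2 of Merlevède, Peligrad and Rio (2009) concerns centred variables $X_k$, bounded by $B'$, with strong mixing coefficients at most $e^{-2cj}$. It gives
$$P\Big(\Big|\sum_{k=1}^nX_k\Big|\ge x\Big)\le2\exp\Big(-\frac{c'x^2}{v^2n+B'^2+xB'\log^2n}\Big),$$
where $c'$ depends only on $c$, and $v^2=\sup_k\{\operatorname{var}X_k+2\sum_{l>k}|\operatorname{cov}(X_k,X_l)|\}$.

Our coefficients are at most $\min(1/4,K\phi^j)\le e^{-2cj}$ for a suitable $c$. Davydov's (1968) inequality gives $|\operatorname{cov}(\xi_k,\xi_l)|\le12K^4(K\phi^{|k-l|})^{1-4/\theta}$, so $v^2\le C$. Take $B'=2B$ and $x=C(\sqrt{nz}+Bz\log^2n)$. □

### 3.1 Exponential inequalities for block sums

The next two lemmas use the bound
$$|\xi_k|\le2\sqrt{n/z}\,/\log^2n,\qquad z\ge1.\tag{6}$$
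Under (6), the deviation in Lemma 1 is at most $C\sqrt{nz}$.

**Lemma 2** *Let $(\xi_k)$ be regular and satisfy (6). Let $I_1,\dots,I_N$ be a non-random partition of $W$, and put $z'=z+N+\log n$. With probability at least $1-4e^{-z}/n$,*
$$\sum_{j=1}^N\Big|\sum_{k\in I_j}(\xi_k-E\xi_k)\Big|\le C\sqrt{nz'}\log n.$$

**Proof.** Set $B=\sqrt{n/z'}/\log n$, $\xi_k'=\xi_kI(|\xi_k|\le B)$ and $\xi_k''=\xi_k-\xi_k'$.

For $\xi'$, the left side is the maximum of $2^N$ centred sums, one for each assignment of signs to the blocks. Apply Lemma 1 at level $z'$ to each of them. The maximum is at most $C\sqrt{nz'}\log n$, except with probability $2^{N+1}e^{-z'}\le2e^{-z}/n$.

For $\xi''$, the left side is at most
$$\sum_k(|\xi_k''|-E|\xi_k''|)+2\sum_kE|\xi_k''|.$$
The second term is at most $2nK^4/B=2K^4\sqrt{nz'}\log n$. By (6) and Lemma 1 at level $z+\log n$, the first term is at most $C\sqrt{nz}\log n$, except with probability $2e^{-z}/n$. □

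### 3.2 Exponential inequalities for persistent weights

The following bound holds for all weights at once. The weights may therefore depend on the data in any way.

**Lemma 3** *For each $e$ in a finite index set, let $(\xi_{e,k})_{k\in W}$ be regular and satisfy (6). Let $F_k$, $k\in W$, be non-random sets of at most $d$ indices. With probability at least $1-10de^{-z}$,*
$$\Big|\Big\langle\sum_eg_{e,k}(\xi_{e,k}-E\xi_{e,k})\Big\rangle\Big|\le Cd(G+L\log^2n)\sqrt{z/n}$$
*for all $G,L\ge0$ and all real arrays $(g_{e,k})$ such that $g_{e,k}=0$ for $e\notin F_k$ and*
$$|g_{e,k}|\le G,\qquad|g_{e,k}-g_{e,l}|\le L(|k-l|/n)^{1/2},\qquad k,l\in W.$$

**Proof.** Let $R=\lceil\log_2n\rceil$. At level $r\le R$, divide $W$ from the left into blocks of length $2^r$, the last one possibly shorter. Let $\pi_r(k)$ be the first date in the block containing $k$. Then $\pi_0(k)=k$, the date $k_0=\pi_R(k)$ does not depend on $k$, and
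$$g_{e,k}=g_{e,k_0}+\sum_{r<R}(g_{e,\pi_r(k)}-g_{e,\pi_{r+1}(k)}).$$
Apply Lemma 1 to each $e\in F_{k_0}$. The first term then contributes at most $CdG\sqrt{nz}$ to the sum over $W$, except with probability $2de^{-z}$.

Fix $r<R$. There are at most $2n/2^r$ blocks at this level. On a block $I$, the $r$th increment does not vary with $k$ and is bounded by $L(2^r/n)^{1/2}$. It vanishes outside a non-random set of at most $2d$ indices. List these as $e(I,1),\dots,e(I,2d)$, padding the list with a dummy index for which $\xi=0$.

For each $j\le2d$, the sequence equal to $\xi_{e(I,j),k}$ for $k\in I$ is regular and satisfies (6). Apply Lemma 2 to these $2dR$ sequences. The total exceptional probability is at most $8de^{-z}$, and none of the events involves the weights. On the remaining event, the increments contribute at most
$$CdL\log n\sum_{r<R}\Big(\frac{2^r}n\Big)^{1/2}\Big\{n\Big(z+\log n+\frac{2n}{2^r}\Big)\Big\}^{1/2}\le CdL\sqrt n\log n\,\big(\sqrt{z+\log n}+\log n\big).$$
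This is at most $CdL\sqrt{nz}\log^2n$. Divide by $n$. □

Persistent scaling corresponds to $L$ of order $\sqrt{n/t}$. Lemma 3 then gives an error of order $n^{-1/2}+t^{-1/2}\log^2n$. Lemma 5 of DGK gives $n^{-1/2}+\sqrt{n/t}$ for such centred averages.

### 3.3 Exponential inequalities with random scaling and clipping

Write $\gamma_k=H_k\mu_k$.

**Lemma 4** *Assume X(i) and H(i). Fix $C_1\ge1$, and let $n$ be admissible and $t\ge t_0$. Here $C$ and $t_0$ may also depend on $C_1$. There is an event of probability at least $1-Ce^{-u}$ on which the following holds. Whenever $m_1,\dots,m_p>0$ satisfy*
$$|h_{ij,k}|\le C_1m_i,\qquad|h_{ij,k}-h_{ij,l}|\le\frac{C_1m_i}{\log^2t}\Big(\frac{|k-l|}n\Big)^{1/2}\tag{7}$$
*for all $i,j$ and $k,l\in W$, the estimator (2) with these $m_i$ satisfies, for all $i,j$,*
$$\big|\hat\sigma_{ij}(n)-\langle(H_kS_kH_k')_{ij}\rangle-\langle\gamma_{ik}\gamma_{jk}\rangle+\langle\gamma_{ik}\rangle\langle\gamma_{jk}\rangle\big|\le Cm_im_j\sqrt{u/n}.\tag{8}$$

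**Proof.** The event will be defined through $(x_k)$ and $(E_k)$ alone. We may therefore divide row $i$ by $m_i$ and assume $m_i=1$.

Put $D=D_n/(n_HC_1)$. By (3), $D_n^{\theta-4}\ge\log^2t$. Hence $D\ge1$ for large $t$, and
$$D^{2-\theta}\le CD_n^{-2}\log^{-2}t=C\sqrt{u/n}.\tag{9}$$
Variables bounded by $D_n^2$ satisfy (6) with $z=3u$. Add a coordinate $0$ with $x_{0k}=h_{00,k}=y_{0k}=w_{0k}=1$.

Let $x^\circ_{vk}=x_{vk}I(|x_{vk}|\le D)$ and $y_k^\circ=H_kx_k^\circ$, so that $|y^\circ_{ik}|\le D_n$. Let $\chi_{ik}$ be the indicator that $|x_{vk}|>D$ for some $v$ with $(i,v)\in E_k$. If $\chi_{ik}=0$, then $w_{ik}=y_{ik}=y^\circ_{ik}$. Consequently
$$|w_{ik}w_{jk}-y^\circ_{ik}y^\circ_{jk}|\le2D_n^2(\chi_{ik}+\chi_{jk}).$$
The sequence $D^2\chi_{ik}/n_H$ is regular, since it is bounded by $n_H^{-1}\sum_{v:(i,v)\in E_k}x_{vk}^2$. Its mean is at most $K^\theta D^{2-\theta}$. Lemma 1 and (9) give $D_n^2\langle\chi_{ik}\rangle\le C\sqrt{u/n}$, except with probability $2e^{-3u}$.

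For fixed $i,j$, apply Lemma 3 with
$$e=(v,v'),\qquad\xi_{e,k}=x^\circ_{vk}x^\circ_{v'k},\qquad g_{e,k}=h_{iv,k}h_{jv',k}.$$
We may take $d=n_H^2$, $G=C_1^2$ and $L=2C_1^2/\log^2t$. By Hölder's inequality, $|E\xi_{e,k}-Ex_{vk}x_{v'k}|\le2K^\theta D^{2-\theta}$. Combining these bounds yields
$$\big|\langle w_{ik}w_{jk}\rangle-\langle(H_kS_kH_k')_{ij}+\gamma_{ik}\gamma_{jk}\rangle\big|\le C\sqrt{u/n}$$
for all $0\le i,j\le p$, except with probability $Cp^2e^{-3u}\le Ce^{-u}$.

The case $j=0$ reads $|\langle w_{ik}\rangle-\langle\gamma_{ik}\rangle|\le C\sqrt{u/n}$. Since $|\gamma_{ik}|\le C$ and $u\le n$, (8) follows. □

## Proofs of Theorems 1–4

Write $M=u^{1/\alpha}$ and $\delta_k=|H_k-H_t|_\infty$. Lemmas 5–7 are in the Appendix.

**Proof of Theorem 1.** By (3), $(\log t)^{1/\alpha}\sqrt{n/t}\le\log^{-2}t$. On the event of Lemma 5, condition (7) therefore holds with $m_i=M$ and a fixed $C_1$. We work on the intersection of this event with that of Lemma 4.

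Let $\beta\le1$. For $k\in W$,
$$|H_k(S_k-S_t)H_k'|_\infty\le CM^2(n/t)^\beta,\qquad|\gamma_{ik}-\gamma_{it}|\le C\{\delta_k+M(n/t)^{\beta/2}\}.$$
Since $\langle\delta_k^2\rangle\le CM^2n/t$, the empirical covariance of $\gamma_{ik}$ and $\gamma_{jk}$ in (8) has modulus at most $CM^2(n/t)^\beta$. For $\beta=\infty$ both contributions vanish. Thus, with $A_n=\langle H_kS_tH_k'\rangle$,
$$|\hat\Sigma_t(n)-A_n|_\infty\le CM^2e_n\le\lambda_n/2,\tag{10}$$
provided $\kappa_0$ is large enough.

The remaining bias is
$$A_n-\Sigma_t=\big\langle(H_k-H_t)S_tH_k'+H_tS_t(H_k-H_t)'\big\rangle.\tag{11}$$
The absolute row and column sums of $H_k$ are at most $CM$, and those of $H_k-H_t$ are at most $2n_H\delta_k$. Therefore
$$\|A_n-\Sigma_t\|_1\le CM^2\sqrt{n/t}\,\|S_t\|_1,\qquad\|A_n-\Sigma_t\|\le CM^2\sqrt{n/t}\,\|S_t\|.\tag{12}$$

(i) The matrix $\Sigma_t$ has at most $n_H^2n_p$ non-zero entries per row. Apply Lemma 6 with $A=A_n$ and $A_0=\Sigma_t$, and use the first bound in (12).

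(ii) Under the stated conditions, both $n_{opt}/u$ and $t/n_{opt}$ exceed a fixed positive power of $t$. This gives (3) for large $t$. Moreover,
$$\sqrt{u/n_{opt}}\le C(b_t+\sqrt{\rho/n_p}\,a_t),\qquad(n_{opt}/t)^\beta\le b_t,\qquad\sqrt{n_{opt}/t}\le\sqrt{n_p/\rho}\,a_t.$$
Substitution in (4) gives (5).

(iii) For a fixed pattern, $A_n$ itself has at most $n_H^2n_p$ non-zero entries per row. Apply Lemma 6 with $A=A_0=A_n$, and add the second bound in (12). □

**Proof of Theorem 2.** The set $\mathcal N$ has at most $C\log t$ elements, all admissible. With the stated probability, the events of the preceding proof hold for all of them. Also $e_n\le2\sqrt{u/n}$ for $n\le n_1$.

Let $E_*$ be the common pattern, and put
$$c_{ij}=K^{-2}\max\{|s_{vv',t}|:(i,v),(j,v')\in E_*\}\le1,$$
an empty maximum being zero. By (10) and (11),
$$|\hat\sigma_{ij}(n)-\sigma_{ij,t}|\le CM^2\big(\sqrt{u/n}+c_{ij}\sqrt{n/t}\big),\qquad n\in\mathcal N.\tag{13}$$
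Let $n^*$ be the largest $n\in\mathcal N$ with $c_{ij}n\le\sqrt{tu}$. It exists because $n_0$ qualifies. For $n\le n^*$, the right side of (13) is at most $\lambda_n$ when $\kappa_0$ is large. Hence $\sigma_{ij,t}\in J_{ij}(n^*)$.

The sets $J_{ij}(n)$ are nested, so the estimate also lies in $J_{ij}(n^*)$. Its error is thus at most $2\lambda_{n^*}$. By maximality, either $2n^*>n_1$ or $2c_{ij}n^*>\sqrt{tu}$. It follows that
$$2\lambda_{n^*}\le C\kappa M^2(b_t+\sqrt{c_{ij}}\,a_t).$$
If $c_{ij}=0$, then $\sigma_{ij,t}=0$ and $n^*=\max\mathcal N$, so the estimate is exactly zero.

Each row has at most $n_H^2n_p$ positive $c_{ij}$, and $\sum_j\sqrt{c_{ij}}\le n_H^2\max_v\sum_{v'}|s_{vv',t}|^{1/2}$. The error matrix is symmetric, so summing along rows proves the theorem. □

**Proof of Theorem 3.** Write $h_{ik}=h_{ii,k}$, and let $\bar h_i(n)$ be its average over the window of length $n$. Both $n_0$ and $n_1$ are admissible. For $n\in\{n_0,n_1\}$ we have
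$$e_n\le Ca_t,\qquad n/t\le a_t^{4/3},\qquad M^3a_t\le t^{-\varepsilon/4}.\tag{14}$$
Work on the events of the proof of Theorem 1 for these two bandwidths, taking $C_1\ge2\sqrt{2K}$ in Lemma 4.

By (10) and (11), $|\hat\sigma_{ii}(n_0)-\sigma_{ii,t}|\le CM^2a_t$, while $\sigma_{ii,t}\ge K^{-3}$. For large $t$, the new levels therefore satisfy $\sigma_{ii,t}/2\le m_i^2\le2\sigma_{ii,t}$. By Lemma 5 and (14), in either window,
$$|h_{ik}-h_{il}|\le Ct^{-\varepsilon/6}(\log t)^{1/\alpha}(|k-l|/n)^{1/2}.$$
For large $t$ this gives $h_{ik}/h_{it}\in[1/2,2]$, and (7) holds with the new levels. Lemma 4 applies to them because its event does not depend on the levels.

We have $|\gamma_{ik}-\gamma_{it}|\le C\{\delta_k+|h_{it}|(n/t)^{\beta/2}\}$ and $0\le\langle h_{ik}^2\rangle-\bar h_i(n)^2\le\langle\delta_k^2\rangle$. Thus (8) yields
$$|\tilde\sigma_{ii}(n)-s_{ii,t}\bar h_i(n)^2|\le C(h_{it}^2e_n+M^2n/t)\le C|h_{it}|Ma_t.$$
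The last step uses (14) and $1/K\le|h_{it}|\le CM$. Since $|\bar h_i(n)|\ge|h_{it}|/2$, taking square roots gives
$$\big|(\tilde\sigma_{ii}(n)/s_{ii,t})^{1/2}-|\bar h_i(n)|\big|\le CMa_t.$$
Lemma 5 also gives $|\bar h_i(n_0)-h_{it}|\le CMa_t$. Hence, uniformly in $i$,
$$\hat q_i=\frac{|h_{it}|+O(Ma_t)}{|\bar h_i(n_1)|+O(Ma_t)}.$$
Here $Ma_t\le t^{-\varepsilon/4}$ and $\bar h_i(n_1)/h_{it}\in[1/2,2]$. With $\bar H=\operatorname{diag}(\bar h_i(n_1))$, we obtain
$$\|\hat Q\|\le C,\qquad\|\hat Q\bar H-H_t\|\le CMa_t.\tag{15}$$

In the window of length $n_1$,
$$|A_{n_1}-\bar HS_t\bar H|_\infty=\big|\langle(H_k-\bar H)S_t(H_k-\bar H)\rangle\big|_\infty\le CM^2n_1/t\le CM^2e_{n_1}.$$
Together with (10), this gives $|\hat\Sigma_t(n_1)-\bar HS_t\bar H|_\infty\le\lambda_{n_1}/2$ for large $\kappa_0$. Lemma 6 with $A=A_0=\bar HS_t\bar H$, and (15), now imply
$$\|\hat\Sigma_t^D-\Sigma_t\|\le Cn_p\lambda_{n_1}+\|\hat Q\bar HS_t\bar H\hat Q-H_tS_tH_t\|\le C\kappa M^2(n_pb_t+\rho a_t).\qquad\square$$

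**Proof of Theorem 4.** Put
$$r=\max(1,\lfloor\rho/3\rfloor),\qquad s=\lfloor n_p/(3r)\rfloor,\qquad N=\lfloor\sqrt p\rfloor,\qquad J=\lfloor p^\eta\rfloor.$$
Then $s\ge1$, $\rho/6\le r\le\rho$ and $n_p/6\le rs\le n_p/3$. For large $p$ we have $J\ge3$, $\eta u\ge16$ and $N/(4s)\ge p^{\eta/2}$. Condition (17) of Lemma 7 therefore holds whenever $\sum_k\tau_k^2\le\eta u/8$.

*Step 1: reduction to a smaller experiment.* A *basic experiment* is a finite family of models $y_k^0=H_k^0x_k^0$, of dimension at most $3sN$, equipped with a prior. We require two properties.

- The $x_k^0$ are independent centred Gaussian vectors with unit variances. Their covariance matrices satisfy X(ii), with at most $3s$ non-zero entries per row and absolute row sums at most $3/2$.
- The $H_k^0$ are non-random and satisfy H(i) with a fixed pattern. Also $|H_k^0|_\infty\le2$ and $|H_k^0-H_l^0|_\infty\le\Delta_{kl}^{1/2}$.

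Say that the experiment *forces error $\ell$* if every estimator of $\Sigma_t^0=\operatorname{var}(y_t^0)$, possibly randomised, has error at least $\ell$ with probability at least $1/7$ under the prior.

Take $J$ independent copies of such an experiment, with independently drawn parameters. In each copy, replace $x_k^0$ by $x_k^0\otimes\mathbf 1_r$ and $H_k^0$ by $H_k^0\otimes I_r$. Choose one copy uniformly and independently of everything else, and multiply its scaling by $(\log J)^{1/\alpha}$. The total dimension is at most $3sNrJ\le p$. Fill the remaining coordinates with independent standard normal variables with scale one.

For fixed parameters, Assumption X holds because $3rs\le n_p$, $3r/2\le K^2\rho$ and $K\ge\theta$. For $\alpha<\infty$, the multiplier $\zeta$ of a given copy equals $(\log J)^{1/\alpha}$ with probability $1/J$ and equals one otherwise. Hence $P(\zeta>z)\le\exp(1-z^\alpha)$, and Assumption H holds. For $\alpha=\infty$ the multiplier is one.

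The block of $\Sigma_t$ belonging to the chosen copy is $(\log J)^{2/\alpha}\Sigma_t^0\otimes\mathbf 1_r\mathbf 1_r'$. Compression by the isometry $I\otimes\mathbf 1_r/\sqrt r$ turns it into $r(\log J)^{2/\alpha}\Sigma_t^0$ and does not increase errors. Condition on the chosen index and on the other copies. The compressed and rescaled block of $\hat\Sigma$ is then an estimator in the basic experiment. Averaging, we find that for some fixed parameters,
$$P\big(\|\hat\Sigma-\Sigma_t\|\ge cu^{2/\alpha}r\ell\big)\ge1/7.\tag{16}$$

We construct three basic experiments. For a real number $1\le L\le t$, put $f_k=(1-|k-t|/L)_+$ and $\psi_k=(L/2t)^{1/2}f_k$. Then $\sum_kf_k^2\le2L$. Also, for $0<\gamma\le1$,
$$(L/2t)^\gamma|f_k-f_l|\le\Delta_{kl}^\gamma,$$
because $|f_k-f_l|\le(|k-l|/L)^\gamma$, and $f_k\ne f_l$ implies $\min(k,l)\le2t$. Below, $G(\tau,A)$ and the prior on $A$ are those of Lemma 7.

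*Step 2: a briefly exposed shock.* Let $x_k^0=(Z_k,U_k,V_k)$ be i.i.d., where $(U_k,V_k)$ has covariance $G(1/(4s),A)$ and $Z_k$ is an independent standard normal vector in $\mathbb R^{sN}$. Take $L=\min(t,s\sqrt{\eta tu})$ and
$$y_k^0=\big((1-\psi_k^2)^{1/2}Z_k+\psi_kU_k,\ V_k,\ V_k\big).$$
The scaling has at most two entries in each row and column. Its increments satisfy the required bound, since $\psi\mapsto(1-\psi^2)^{1/2}$ is 1-Lipschitz on $[0,2^{-1/2}]$.

The third block of $y_k^0$ is redundant. The first two have covariance $G(\tau_k,A)$ with $\tau_k=\psi_k/(4s)$, and
$$\sum_k\tau_k^2\le L^2/(16ts^2)\le\eta u/16.$$
By Lemma 7, this experiment forces error $\ell=\psi_t/24\ge c\min(1,\sqrt s\,a_t)$. Hence $r\ell\ge c\min(\rho,\sqrt{\rho n_p}\,a_t)$.

*Step 3: drifting correlations.* This step is needed only for $\beta\le1$. Take $H_k^0=I$ and $\operatorname{var}(x_k^0)=G(\tau_k,A)$, where
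$$L=t\Big(\frac{\eta u}{16t}\Big)^{1/(2\beta+1)},\qquad\tau_k=\min\Big\{\frac1{4s},\Big(\frac L{2t}\Big)^\beta\Big\}f_k.$$
Then $\sum_k\tau_k^2\le2L(L/t)^{2\beta}=\eta u/8$. Lemma 7 gives $\ell\ge c\min(1,sb_t)$, so $r\ell\ge c\min(\rho,n_pb_t)$.

*Step 4: one moving volatility.* Let $x_k^0$ be standard normal in $\mathbb R^N$, and let $L=\sqrt{tu}/2$. With prior probability $1/2$, take $H_k^0=I$. Otherwise replace one uniformly chosen diagonal entry by $(1+\psi_k)^{1/2}$. The $\chi^2$ divergence of this mixture from the first law is
$$\frac1N\Big\{\prod_k(1-\psi_k^2)^{-1/2}-1\Big\}\le\frac1N\exp\Big(\sum_k\psi_k^2\Big)\le\frac{p^{1/4}}N\le1.$$
The total variation distance is thus at most $1/2$, and every test errs with probability at least $1/4$. Each alternative covariance matrix is at distance $\psi_t$ from $I$. The experiment therefore forces error $\ell=\psi_t/2$, and $r\ell\ge c\rho a_t$.

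Part (i) follows from (16) with the larger of the bounds in Steps 2 and 3. Part (ii) follows in the same way from Steps 3 and 4. □

## 4 Appendix. Auxiliary results

**Lemma 5** *Assume H(ii), and let $t\ge3$ and $n\le t/2$. With probability at least $1-Ce^{-u}$, for all $k,l\in W$,*
$$|H_t|_\infty\le CM,\qquad|H_k-H_l|_\infty\le CM(\log t)^{1/\alpha}\Big(\frac{|k-l|}t\Big)^{1/2},\qquad\langle\delta_k^2\rangle\le CM^2\frac nt.$$

**Proof.** On $W$ we have $\Delta_{kl}\le2|k-l|/t$. The case $\alpha=\infty$ is immediate. Otherwise, the first bound follows from a union bound over $p^2$ variables at level $K(3u)^{1/\alpha}$. The second follows from a union bound over at most $p^2t^2$ variables at level $K(3u+2\log t)^{1/\alpha}$.

For the third, each variable in H(ii) has $L^{2u}$ norm at most $CM$. Hence
$$(E\delta_k^{2u})^{1/u}\le Cp^{2/u}M^2n/t\le CM^2n/t.$$
By Minkowski's inequality, the same bound holds for the $L^u$ norm of $\langle\delta_k^2\rangle$. Markov's inequality completes the proof. □

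**Lemma 6** *Let $\hat A$, $A$ and $A_0$ be symmetric, with $|\hat A-A|_\infty\le\lambda/2$. If $A_0$ has at most $d$ non-zero entries per row, then*
$$\|T_\lambda(\hat A)-A_0\|\le\tfrac32d\lambda+2\|A-A_0\|_1.$$

**Proof.** On the support of $A_0$, the error in an entry is at most $3\lambda/2+|(A-A_0)_{ij}|$. Outside the support, an entry survives thresholding only if $|A_{ij}|>\lambda/2$. In that case $|\hat A_{ij}|\le2|A_{ij}|=2|(A-A_0)_{ij}|$. Sum along rows and use $\|\cdot\|\le\|\cdot\|_1$ for symmetric matrices. □

The last lemma adapts the construction of Cai and Zhou (2012) to a signal whose strength varies over time. For integers $s,N\ge1$, put $q=sN$ and divide the columns of a $q\times q$ matrix into $s$ groups of size $N$. Draw $B$ uniformly from the zero-one matrices in which every row has exactly one unit entry in each group and every column sum is at most $2s$. Such matrices exist, since every column can be used exactly $s$ times. Let $\omega_1,\dots,\omega_q$ be independent fair bits, independent of $B$. Define
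$$A=\operatorname{diag}(\omega)B,\qquad G(\tau,A)=\begin{pmatrix}I&\tau A\\\tau A'&I\end{pmatrix}.$$

**Lemma 7** *Given $A$, let the observations be independent centred Gaussian vectors with covariances $G(\tau_k,A)$, $k\le T$. Suppose that $0\le\tau_k\le1/(4s)$, $\tau_t>0$, and*
$$e^{4v}\le N/(4s),\qquad v=\sum_k\tau_k^2.\tag{17}$$
*Then every estimator $\hat G$, possibly randomised, satisfies $\|\hat G-G(\tau_t,A)\|\ge s\tau_t/6$ with probability at least $1/7$ under this prior.*

**Proof.** Fix $i$, and condition on the other bits and the other rows of $B$. In each group, fewer than $q/(2s)=N/2$ columns have already been used $2s$ times. Row $i$ therefore selects its columns independently across groups, each uniformly among at least $N/2$ available columns.

Let $\Gamma_k$ be $G(\tau_k,A)$ with row and column $i$ removed. It is determined by the conditioning. Since $\|\Gamma_k-I\|_1\le1/2$, we have $\|\Gamma_k^{-1}\|_1\le2$.

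Let $P_0$ be the density of the sample when $\omega_i=0$. When $\omega_i=1$, coordinate $i$ has covariance vector $\tau_kz$ with the others, where $z$ is the indicator of the $s$ selected columns. Call the resulting density $P_z$.

For centred Gaussian densities $g_0,g_1,g_2$ with covariances $I$, $I+X_1$, $I+X_2$ and $\|X_j\|<1$, direct integration gives $\int g_1g_2/g_0=\det(I-X_1X_2)^{-1/2}$. Apply this after whitening by $\Gamma_k$. For two selections $z,\tilde z$, the matrices $X_1,X_2$ vanish outside row and column $i$, where they carry the vectors $\tau_k\Gamma_k^{-1/2}z$ and $\tau_k\Gamma_k^{-1/2}\tilde z$. These have squared length at most $2s\tau_k^2\le1/8$. The determinant equals $(1-\tau_k^2\tilde z'\Gamma_k^{-1}z)^2$. Hence
$$\int\frac{P_zP_{\tilde z}}{P_0}=\prod_k(1-\tau_k^2\tilde z'\Gamma_k^{-1}z)^{-1}\le\exp\Big(2\sum_j\tilde z_jd_j\Big),\qquad d_j=\sum_k\tau_k^2|(\Gamma_k^{-1}z)_j|.$$

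We have $0\le d_j\le2v$ and $\sum_jd_j\le2sv$. By convexity, $e^{2d_j}\le1+e^{4v}d_j/(2v)$. Averaging over $\tilde z$ one group at a time gives
$$E_{\tilde z}\int\frac{P_zP_{\tilde z}}{P_0}\le\exp\Big(\frac2N\cdot\frac{e^{4v}}{2v}\sum_jd_j\Big)\le\exp\Big(\frac{2se^{4v}}N\Big)\le e^{1/2}.$$
The $\chi^2$ divergence of $E_zP_z$ from $P_0$ is therefore below one. So every estimator of $\omega_i$ errs with probability at least $1/4$.

Let $\hat\omega_i=1$ if the $i$th row sum of the upper right block of $\hat G$ exceeds $s\tau_t/2$, and $\hat\omega_i=0$ otherwise. The true row sum is $s\tau_t\omega_i$. Let $F$ be the fraction of wrongly estimated bits. Applying the upper right block of the error to the unit vector $\mathbf 1_q/\sqrt q$ gives
$$\|\hat G-G(\tau_t,A)\|^2\ge F(s\tau_t/2)^2.$$
Since $EF\ge1/4$ and $F\le1$, we have $P(F\ge1/9)\ge5/32>1/7$. □
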